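# A Short Proof of the Extended Well-Posedness of Quasiconvex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Crespi, Papalia and Rocca proved that a finite-dimensional, continuous, C-quasiconvex minimization problem on a closed convex set is well-posed in the extended sense with respect to convergent perturbations of the same type. They assume that the weakly efficient set is nonempty and bounded, and that the problem and its perturbations have bounded level sets. We give a short elementary proof, which uses neither the stability of efficient points nor the connectedness of approximate solution sets, and which needs no bound on the perturbed level sets. A separate lemma removes the bound on the unperturbed level sets as well.

**Keywords** Vector optimization · Extended well-posedness · Quasiconvexity · Domination property

## 1 Introduction

A minimization problem may be called well-posed because its solutions react mildly to changes in the data, or because its minimizing sequences approach its solutions. These two requirements go back to Hadamard and Tykhonov respectively (see Refs. [1, 2]). Zolezzi's extended well-posedness (Ref. [3]) joins them: approximate solutions of nearby problems must approach the solutions of the given one. Huang (Ref. [4]) carried this notion over to vector optimization, and Crespi, Papalia and Rocca (Ref. [5]) let the feasible region vary too.

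The main result of Ref. [5] is its Theorem 4.1, restated there in parametric form as Theorem 4.2. It concerns continuous C-quasiconvex objectives on closed convex subsets of $\mathbb{R}^m$. It gives extended well-posedness when the weakly efficient set is nonempty and bounded, and both the given and the perturbed problems have bounded level sets. The proof establishes the stability of level sets, deduces the stability of efficient points, and then invokes a theorem of Ref. [6] by which the sets of approximate weakly efficient solutions are connected. The authors ask whether their assumptions can be simplified.

Among later contributions, Ref. [7] treats C-convex problems and their scalarizations, Ref. [8] treats Levitin-Polyak well-posedness of quasiconvex problems, and Ref. [9] treats set optimization. For an unperturbed problem, Corollary 4.5 of Ref. [10] obtains the convergence of approximate solution sets without quasiconvexity, by assuming one of them to be compact. We know of no earlier proof of the theorem of Ref. [5] that avoids the connectedness result.

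In this paper we prove the theorem directly. Two of the ingredients are familiar. One is the domination property of problems with compact level sets (see Ref. [11]), whose brief proof we include. The other is the device of following a segment until it leaves a bounded neighbourhood of the solutions, which is standard in scalar problems and is used in Lemma 3.1 of Ref. [5]. What we add is the choice of the segment. Starting from the value of an $\varepsilon$-solution, we raise the level in steps of size $\varepsilon$, and stop at the first level set that meets the neighbourhood. This choice replaces both the stability results and the connectedness theorem.

Section 2 fixes the notation and Sect. 3 contains the whole proof. Section 4 answers the question of Ref. [5] further: when the given objective is continuous and C-quasiconvex and its weakly efficient set is nonempty and bounded, both assumptions on bounded level sets can be deleted.

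## 2 Preliminaries

Throughout, $X\subseteq\mathbb{R}^m$ is closed and convex, $C\subseteq\mathbb{R}^l$ is a closed convex pointed cone with nonempty interior, and $e\in\operatorname{int}C$ is fixed. We write $u\le v$ when $v-u\in C$, and $u<v$ when $v-u\in\operatorname{int}C$. Three elementary facts will be used.

(a) A chain of inequalities containing a strict one is strict, since $C+\operatorname{int}C\subseteq\operatorname{int}C$.

(b) If $u^n\to u$, $v^n\to v$ and $u<v$, then $u^n<v^n$ eventually.

(c) For each $u\in\mathbb{R}^l$ we have $u\le te$ for all large $t$, since $e-u/t\to e$.

Given $f:\mathbb{R}^m\to\mathbb{R}^l$, the problem under study is

$$\mathrm{VP}(f,X)\qquad C\text{-}\min f(x),\quad x\in X.$$

Its set of weakly efficient solutions and its level sets are

$$W=\mathrm{WEff}(f,X)=\{w\in X:\text{ no }x\in X\text{ satisfies }f(x)<f(w)\},$$

$$\mathrm{Lev}(f,y,X)=\{x\in X: f(x)\le y\},\qquad y\in\mathbb{R}^l.$$

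The distance from $x$ to $W$ is denoted by $d(x,W)$.

**Definition 2.1** (Ref. [11]) The function $f$ is *C-quasiconvex* when $\mathrm{Lev}(f,y,\mathbb{R}^m)$ is convex, possibly empty, for every $y\in\mathbb{R}^l$.

A perturbation of the problem consists of functions $f_n:\mathbb{R}^m\to\mathbb{R}^l$ and sets $X_n\subseteq\mathbb{R}^m$.

**Definition 2.2** We write $(f_n,X_n)\to(f,X)$ when:

(i) every $u\in X$ is the limit of a sequence with $u^n\in X_n$ eventually;

(ii) if $u^{n_j}\in X_{n_j}$ along a subsequence and $u^{n_j}\to u$, then $u\in X$;

(iii) if $u^n\in X_n$ eventually and $u^n\to u$, then $f_n(u^n)\to f(u)$.

Conditions (i) and (ii) express the Kuratowski-Painlevé convergence of $X_n$ to $X$. Condition (iii) holds when $f_n$ converges continuously to $f$, which is the same requirement without the restriction $u^n\in X_n$. All three conditions pass to subsequences. For (iii), the limit $u$ lies in $X$ by (ii), so the missing terms can be supplied by (i).

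**Definition 2.3** (Ref. [5]) A sequence $x^n\in X_n$ is *asymptotically minimizing* when there are numbers $\varepsilon_n>0$, $\varepsilon_n\to0$, such that

$$\text{no }x\in X_n\text{ satisfies }f_n(x)<f_n(x^n)-\varepsilon_ne. \tag{1}$$

Problem $\mathrm{VP}(f,X)$ has *property* (P) with respect to $f_n$ and $X_n$ when every such sequence has a subsequence along which $d(x^n,W)\to0$.

Allowing $\varepsilon_n=0$ would change nothing, because (1) remains true when $\varepsilon_n$ is increased.

## 3 Extended Well-Posedness of Problems with Bounded Level Sets

We begin with the classical domination property, in the form in which it will be applied.

**Lemma 3.1** *Let $f$ be continuous and let $\mathrm{Lev}(f,y,X)$ be bounded for every $y\in\mathbb{R}^l$. Then*

$$\text{for every }z\in X\setminus W\text{ there is }w\in W\text{ with }f(w)<f(z). \tag{D}$$

*Proof* The open convex set $\operatorname{int}C$ does not contain $0$, so some linear functional $\lambda$ is positive on it. Take $u\in X$ with $f(u)<f(z)$, and let $w$ minimize $\lambda\circ f$ on the nonempty compact set $\mathrm{Lev}(f,f(u),X)$. Then $f(w)\le f(u)<f(z)$. A point $x\in X$ with $f(x)<f(w)$ would lie in the same level set and give a smaller value of $\lambda\circ f$. Hence $w\in W$. □

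**Theorem 3.1** *Let $f$ be continuous, let $\mathrm{Lev}(f,y,X)$ be bounded for every $y\in\mathbb{R}^l$, and let $W$ be nonempty and bounded. Let the functions $f_n$ be C-quasiconvex and the sets $X_n$ convex, with $(f_n,X_n)\to(f,X)$. Then $d(x^n,W)\to0$ for every asymptotically minimizing sequence $x^n$. In particular, $\mathrm{VP}(f,X)$ has property* (P).

*Proof* Suppose not. After passing to a subsequence, there is $r>0$ such that no $x^n$ lies in the open set

$$U=\{x\in\mathbb{R}^m: d(x,W)<r\}.$$

Since $W\neq\emptyset$, Definition 2.2(i) lets us assume that every $X_n$ meets $U$. By (c), there is then a *least* integer $k_n\ge0$ such that

$$L_n=\mathrm{Lev}\big(f_n,\ f_n(x^n)+k_n\varepsilon_ne,\ X_n\big)$$

meets $U$. The set $L_n$ is convex and also contains $x^n\notin U$. It therefore contains a point $z^n$ with $d(z^n,W)=r$.

Since $W$ is bounded, we have $z^n\to z$ along a further subsequence. Here $z\in X$ and $d(z,W)=r$, so (D) gives $w\in W$ with $f(w)<f(z)$. Choose $w^n\in X_n$ with $w^n\to w$. Then $f_n(w^n)\to f(w)$ and $f_n(z^n)-\varepsilon_ne\to f(z)$. Hence, for large $n$, we have $w^n\in U$ and

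$$f_n(w^n)<f_n(z^n)-\varepsilon_ne\le f_n(x^n)+(k_n-1)\varepsilon_ne.$$

If $k_n=0$, this contradicts (1). If $k_n\ge1$, it contradicts the minimality of $k_n$. □

**Remark 3.1** Theorem 3.1 contains Theorem 4.1 of Ref. [5], where $W\ne\emptyset$ is a standing assumption. That theorem also requires $f$ to be C-quasiconvex, $f_n$ to be continuous, $X_n$ to be closed, and all the sets $\mathrm{Lev}(f_n,y,X_n)$ to be bounded from some index on. None of these requirements was used above.

The next example shows that the gain is real, and that the quasiconvexity of the perturbations cannot simply be omitted.

**Example 3.1** Let $X=X_n=\mathbb{R}$, $C=\mathbb{R}_+$ and $f(x)=|x|$, so that $W=\{0\}$. Both of the following sequences converge continuously to $f$.

(i) The functions $f_n(x)=\min\{|x|,n\}$, taken from Example 4.2 of Ref. [5], are quasiconvex, and each has an unbounded level set. Theorem 3.1 applies, whereas Theorem 4.1 of Ref. [5] does not.

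(ii) The functions $f_n(x)=\min\{|x|,|x-n|\}$ are not quasiconvex. The point $x^n=n$ minimizes $f_n$, so property (P) fails.

## 4 Extended Well-Posedness of Problems with Possibly Unbounded Level Sets

In Theorem 3.1, the boundedness of the level sets of $f$ serves only to secure (D). We now show that, for continuous C-quasiconvex $f$, property (D) already follows from the assumptions on $W$. This step is not needed for the theorem of Ref. [5].

We use the Gerstewitz function $\xi(v)=\min\{t\in\mathbb{R}:v\le te\}$. It is finite and continuous on $\mathbb{R}^l$ and satisfies

$$\xi(v)\le t\iff v\le te,\qquad \xi(v)<t\iff v<te \tag{2}$$

(see Refs. [11, 12]). In particular $\xi(0)=0$. Moreover, $u<v$ implies $u<\xi(v)e$, and hence $\xi(u)<\xi(v)$.

The proof below shows that a set of scalarization parameters is both open and closed. This technique is known from the study of unbounded components of solution sets (see Sect. 4 of Ref. [13] and the works cited there).

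**Lemma 4.1** *Let $f$ be continuous and C-quasiconvex, and let $W$ be nonempty and bounded. Then* (D) *holds.*

*Proof* Put $g_y(x)=\xi(f(x)-y)$, a continuous function of $(x,y)$. By (2), the sets

$$\{x\in X:g_y(x)\le t\}=\mathrm{Lev}(f,y+te,X)$$

are closed and convex. By the strict monotonicity of $\xi$, every minimizer of $g_y$ on $X$ lies in $W$. Let $G$ be the set of those $y\in\mathbb{R}^l$ for which such a minimizer exists.

(i) *$G$ is nonempty.* If $w\in W$ and $y=f(w)$, then (2) gives $g_y(x)\ge0=g_y(w)$ for all $x\in X$.

(ii) *$G$ is closed.* Let $y^j\in G$, $y^j\to y$, and let $w^j$ minimize $g_{y^j}$ on $X$. These points lie in the bounded set $W$, so a subsequence converges to some $w\in X$. Passing to the limit in $g_{y^j}(w^j)\le g_{y^j}(x)$, for each $x\in X$, shows that $w$ minimizes $g_y$.

(iii) *$G$ is open.* Choose $R$ such that $W$ lies in the ball $\{x:\|x\|<R\}$, and put $S=\{x\in X:\|x\|=R\}$. Let $y\in G$ and let $w$ minimize $g_y$ on $X$. As $S$ contains no minimizer, $g_y(w)<g_y(s)$ for all $s\in S$. Since $S$ is compact, possibly empty, the same holds for $g_{y'}$ whenever $y'$ is close enough to $y$. The closed convex set $\{x\in X:g_{y'}(x)\le g_{y'}(w)\}$ then contains $w$ and misses $S$. It thus lies in the ball and is compact. A minimizer of $g_{y'}$ on this set is a minimizer on $X$, so $y'\in G$.

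It follows that $G=\mathbb{R}^l$. Now let $z\in X\setminus W$ and $y=f(z)$. By (2), $g_y$ takes a negative value on $X$. A minimizer $w$ of $g_y$ therefore lies in $W$ and satisfies $g_y(w)<0$, that is, $f(w)<f(z)$. □

**Theorem 4.1** *Let $f$ be continuous and C-quasiconvex, and let $W$ be nonempty and bounded. Let the functions $f_n$ be C-quasiconvex and the sets $X_n$ convex, with $(f_n,X_n)\to(f,X)$. Then $d(x^n,W)\to0$ for every asymptotically minimizing sequence $x^n$.*

*Proof* The proof of Theorem 3.1 applies word for word, with (D) supplied by Lemma 4.1. □

**Remark 4.1** In Corollary 4.1 of Ref. [5], the assumptions on level sets are removed when $f$ and $f_n$ are C-convex. Theorem 4.1 shows that they can also be removed for continuous C-quasiconvex functions. The boundedness of $W$ cannot be omitted, even in the C-convex case (see Example 4.1 of Ref. [5]).

We close with the parametric formulation. Let $Q$ be a closed ball with center $p^*$ and positive radius in a metric space. To each $p\in Q$ associate an objective $I(\cdot,p):\mathbb{R}^m\to\mathbb{R}^l$ and a feasible region $Z(p)\subseteq\mathbb{R}^m$, where $I(\cdot,p^*)=f$ on $X$.

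**Definition 4.1** (Ref. [5]) Problem $\mathrm{VP}(f,X)$ is *well-posed* with respect to $I$ and $Z$ when $W\neq\emptyset$ and, for every sequence $p^n\to p^*$ in $Q$, property (P) holds with $f_n=I(\cdot,p^n)$ and $X_n=Z(p^n)$.

**Theorem 4.2** *Suppose that:*

(i) *$I(\cdot,p)$ is C-quasiconvex and $Z(p)$ is convex for every $p\in Q$, and $I(\cdot,p^*)$ is continuous;*

(ii) *$(I(\cdot,p^n),Z(p^n))\to(f,X)$ whenever $p^n\to p^*$;*

(iii) *$W$ is nonempty and bounded.*

*Then $\mathrm{VP}(f,X)$ is well-posed with respect to $I$ and $Z$.*

*Proof* Only the values of $f$ on $X$ enter the statement, so we may take $f=I(\cdot,p^*)$. Apply Theorem 4.1 along each sequence $p^n\to p^*$. □

**Remark 4.2** This contains Theorem 4.2 of Ref. [5] and dispenses with its assumptions (ii) and (iii) on level sets. If its assumption (ii) is retained, Theorem 3.1 can be used in place of Theorem 4.1. Thus both forms of the main result of Ref. [5] follow from Sect. 3 alone.
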